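# An exponentially debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization often relies on many genetic instruments that are individually weak. The modified debiased inverse-variance weighted (mdIVW) estimator lowers the resulting bias from order $\varphi$ to order $\varphi^2$, where $\varphi$ is the order of the variance. We propose an estimator with bias at most of order $\exp(-c/\varphi)$. It has no tuning parameter, has finite moments of all orders, and matches the variance of mdIVW to second order. In every finite sample, its absolute relative bias lies between $\eta$ and $2\eta$, where $\eta$ is the probability that the debiased denominator is negative. This is optimal: over a wide enough range of instrument strengths, no estimator can keep its bias below $\eta^{1+\varepsilon}$ unless its second moment is exponentially large. A further correction leaves the bias exactly unchanged and lowers the leading term of the variance, or attains the profile likelihood variance. The bias bound extends to instrument selection and balanced horizontal pleiotropy.

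## 1 Introduction

An observed association between an exposure and a disease is hard to interpret when confounders go unmeasured. Mendelian randomization (MR) addresses this by taking single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). A SNP qualifies if it is related to the exposure, is unrelated to the confounders, and reaches the outcome by no other route. In practice most SNPs are only weakly related to the exposure, and this biases conventional estimators.

We consider the two-sample summary-data design. For $p$ independent SNPs, one study reports estimates $\hat\gamma_j$ of the SNP-exposure effects $\gamma_j$. A second study reports estimates $\hat\Gamma_j$ of the SNP-outcome effects $\beta_0\gamma_j$, where $\beta_0$ is the causal effect. We use the standard model [1–3], except that $p$ need not diverge.

**Assumption 1.** The $2p$ estimates are independent, with $\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma_{Yj}^2)$. The variances are known and positive.

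**Assumption 2.** For fixed positive constants $w_-,w_+,b_0$, we have $|\beta_0|\le b_0$ and $w_-\le\sigma_{Xj}^2/\sigma_{Yj}^2\le w_+$ for all $j$.

Put $r_j=\sigma_{Xj}/\sigma_{Yj}$, $w_j=r_j^2$ and $\mu_j=\gamma_j/\sigma_{Xj}$. The standardized data are

$$x_j=\hat\gamma_j/\sigma_{Xj}\sim N(\mu_j,1),\qquad y_j=\hat\Gamma_j/\sigma_{Yj}\sim N(\beta_0r_j\mu_j,1).$$

Let $\Lambda=\sum_j\mu_j^2$. The average IV strength is $\kappa=\Lambda/p$ and the effective sample size is $\psi=\kappa\sqrt p$. We also write $\varphi=(\psi\sqrt p)^{-1}+\psi^{-2}=(p+\Lambda)/\Lambda^2$.

Ye et al. [2] introduced the debiased inverse-variance weighted (dIVW) estimator

$$\hat\beta_{\rm dIVW}=\hat\theta_1/\hat\theta_2,\qquad \hat\theta_1=\sum_jr_jx_jy_j,\qquad\hat\theta_2=\sum_jw_j(x_j^2-1).$$

Xu et al. [4] reduced its bias by penalization. Su et al. [3] subtracted an estimate of the leading bias term, which gives

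$$\hat\beta_{\rm mdIVW}=\frac{\hat\theta_1}{\hat\theta_2}-\frac{\hat\theta_1\hat v_2}{\hat\theta_2^3}+\frac{\hat v_{12}}{\hat\theta_2^2},\qquad \hat v_2=\sum_jw_j^2(4x_j^2-2),\qquad\hat v_{12}=2\sum_jw_jr_jx_jy_j.$$

Their main theorem says that, as $\psi\to\infty$, this lowers the bias from $O(\varphi)$ to $O(\varphi^2)$ and lowers the variance by an explicit $O(\varphi^2)$ term. These are statements about Taylor approximations, because neither dIVW nor mdIVW has a finite mean (Appendix A.1).

Exact results are known in related models. Hirano and Porter [5] showed that no unbiased IV estimator exists when the first stage is unrestricted. When the first-stage signs are known, Andrews and Armstrong [6] obtained unbiased estimators from the Mills-ratio estimator of a reciprocal normal mean [7]. With one instrument, their estimator has infinite variance. For errors-in-variables regression with equal variances, Tsukuma [8] gave series corrections to least squares with exact bias formulas. Taking many terms makes that bias very small, but increases the second moment. These results do not determine how small the bias can be while the variance remains $O(\varphi)$.

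In this paper we answer that question, without sign restrictions or equal variances. We construct an exponentially debiased IVW (eIVW) estimator, compute its bias exactly, and show that it retains the variance gain of mdIVW (Theorem 1). We prove a matching lower bound for all estimators (Theorem 2). We then reduce the variance at first order with no change in bias (Theorem 3). Finally, we allow for IV selection and balanced pleiotropy (Theorem 4).

## 2 Method

### 2.1 The exponentially debiased IVW estimator

Write $P_m=\sum_jw_j^m$ and $M_m=\sum_jw_j^m\mu_j^2$. The mean and variance of $\hat\theta_2$ are $\theta_2=M_1$ and $v_2=4M_2+2P_2$. For $x\neq0$, define

$$H(t)=H_x(t)=\sum_j\Big\{\tfrac12(e^{2w_jt}-1)x_j^2-w_jt\Big\}.$$

This function is strictly convex, tends to infinity in both directions, and has $H(0)=0$ and $H'(0)=\hat\theta_2$. Let $t_*$ be its minimizer. We replace $1/\hat\theta_2$ by

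$$\hat g=\begin{cases}\displaystyle\int_0^\infty e^{-H(t)}dt,&\hat\theta_2\ge0,\\[2mm] \displaystyle\hat\rho\int_{-\infty}^0e^{-H(t)}dt,&\hat\theta_2<0,\end{cases}\qquad\text{where}\quad\hat\rho=\frac{\int_{t_*}^\infty e^{-H(t)}dt}{\int_{-\infty}^{t_*}e^{-H(t)}dt}.$$

In the first branch, a linear approximation to $H$ would return $1/\hat\theta_2$, and a quadratic one would give a Mills ratio as in [6,7]. The second branch keeps $\hat g$ bounded.

With $\hat Q=\sum_jw_j^2(x_j^2-1)$, the eIVW estimator is

$$\hat\beta_{\rm eIVW}=\hat\theta_1\hat g+\hat C,\qquad
\hat C=\frac{\hat\theta_2\hat v_{12}-2\hat\theta_1\hat Q}{(\hat\theta_2^2+P_2)^{3/2}}+\frac{3\hat\theta_2\{H''(0)\hat v_{12}-H'''(0)\hat\theta_1\}}{(\hat\theta_2^2+P_2)^{5/2}}.$$

The term $\hat C$ has mean exactly zero. Its role is to align the second-order variance with that of mdIVW.

Since dIVW and mdIVW have no moments, we evaluate their variances given the event $\mathcal E=\{\hat\theta_2\ge\theta_2/2\}$. This event fails with probability at most $\exp\{-\theta_2^2/(8v_2)\}$. Let

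$$\eta=P(\hat\theta_2<0),\qquad V_0=\frac{M_1+P_1+\beta_0^2(M_2+2P_2)}{\theta_2^2}.$$

Here $V_0$ is the asymptotic variance of dIVW, and it is of order $\varphi$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $p$, $\beta_0$ and $\gamma$, all moments of $\hat\beta_{\rm eIVW}$ are finite, $0<\hat\rho\le1$, and*

$$E(\hat\beta_{\rm eIVW})-\beta_0=-\beta_0E\{(1+\hat\rho)I(\hat\theta_2<0)\}.$$

*Moreover,*

$$|\beta_0|\eta\le|E(\hat\beta_{\rm eIVW})-\beta_0|\le2|\beta_0|\eta\le2|\beta_0|\exp\Big(-\frac{\theta_2^2}{2v_2}\Big).$$

*Under Assumption 2, the last bound is at most $2|\beta_0|\exp\{-w_-^2/(8w_+^2\varphi)\}$.*

*(b) If Assumption 2 also holds and $\psi\to\infty$, then $(\hat\beta_{\rm eIVW}-\beta_0)/\sqrt{V_0}\to N(0,1)$ in distribution, and*

$${\rm Var}(\hat\beta_{\rm eIVW})={\rm Var}(\hat\beta_{\rm mdIVW}\mid\mathcal E)+O(\varphi^{5/2})={\rm Var}(\hat\beta_{\rm dIVW}\mid\mathcal E)-\frac{2\Delta_0}{\theta_2^4}+O(\varphi^{5/2}),$$

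*where*

$$\Delta_0=2M_1M_2+4P_1M_2+2P_1P_2+\beta_0^2\{12M_2^2+26M_2P_2+12P_2^2-M_1(6M_3+8P_3)\}.$$

The proof is in Appendix A. Part (a) replaces the $O(\varphi^2)$ bias of [3] by a finite-sample bound that is smaller than every power of $\varphi$. In part (b), $\Delta_0$ is the quantity $\beta_0^2\Delta$ of [3] written out, so none of their variance gain is lost. It is positive whenever $w_+\le2w_-$.

When all $w_j$ equal $w$, the formulas simplify. Let $S=\sum_jx_j^2$, and let $F_p$ and $f_p$ be the $\chi_p^2$ distribution function and density. Then $\hat C=0$, $\hat\rho=1/F_p(p)-1$, and

$$\hat g=\frac{\min\{1-F_p(S),\ \hat\rho F_p(S)\}}{2wSf_p(S)},\qquad E(\hat\beta_{\rm eIVW})-\beta_0=-\beta_0\frac{P\{\chi_p^2(\Lambda)<p\}}{F_p(p)}.$$

For confidence intervals, the variance estimator of [2] remains valid:

$$\hat V_0=\hat\theta_2^{-2}\sum_j\{w_jx_j^2+\hat\beta_{\rm eIVW}^2w_j^2(x_j^2+1)\}.$$

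### 2.2 Optimality of the bias

If $\gamma\ne0$ were known, an unbiased estimator would exist. A lower bound must therefore concern a set of parameter values. For $\psi_0\ge2$, let $\varphi_0=(\psi_0\sqrt p)^{-1}+\psi_0^{-2}$ and

$$\Theta_K=\{(\beta_0,\gamma):|\beta_0|\le b_0,\ \psi_0\le\psi\le K\psi_0\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are constants $K$ and $C$, depending only on $\varepsilon,w_-,w_+,b_0$, such that the following holds for all $p\ge1$ and $\psi_0\ge2$. If an estimator $T$ satisfies $E(T^2)\le\exp(1/\varphi_0)$ throughout $\Theta_K$, then at some point of $\Theta_K$,*

$$|E(T)-\beta_0|\ge\max\{\eta^{1+\varepsilon},\ \exp(-C/\varphi_0)\}.$$

The proof is in Appendix B. The estimator $T$ may be nonlinear or randomized, and it may depend on $\psi_0$.

For large $\psi_0$, eIVW meets the moment condition and has absolute bias at most $2b_0\eta$ everywhere. Two conclusions follow. First, the smallest worst-case bias over $\Theta_K$ is $\exp\{-\Theta(1/\varphi_0)\}$. Second, the power of $\eta$ in Theorem 1(a) cannot be raised above one.

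### 2.3 Reducing the variance without changing the bias

With a common variance ratio, the profile likelihood estimator of Zhao et al. [1] has asymptotic variance no larger than $V_0$; see Tse [9]. We now obtain this efficiency while keeping the bias of Theorem 1(a), by adding a statistic whose mean is exactly zero. To estimate its coefficients, we split the data with auxiliary noise and then average the noise out. This device is taken from Andrews and Armstrong [6], and Ma et al. [10] use a related one in MR.

Fix $a\in\{1,2\}$. For data $(x,y)$ whose coordinates have variance $\sigma^2$, put $n_j=r_jx_jy_j$, $d_j=w_j(x_j^2-\sigma^2)$, and

$$N_j(b)=\frac{n_j+bw_j(y_j^2-\sigma^2)}{(1+b^2w_j)^a},\qquad D_j(b)=\frac{d_j+bw_jn_j}{(1+b^2w_j)^a},$$

$$U(b)=\sum_{j\ne k}\{d_jN_k(b)-n_jD_k(b)\}.$$

Draw $\zeta_1,\zeta_2,\zeta_3$ independently from $N(0,I_{2p})$, and let $\bar\zeta$ be their average. The three copies $(x,y)+\sqrt3(\zeta_i-\bar\zeta)$ are independent, have the same mean as $(x,y)$, and have $\sigma^2=3$. Using a superscript to indicate the copy, define

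$$t_1=\max\Big\{\sum_jd_j^{(1)},\sqrt p\Big\},\qquad\tilde b=\frac{\sum_jn_j^{(1)}}{t_1},\qquad t_2=\max\Big\{\sum_jD_j^{(2)}(\tilde b),\sqrt p\Big\},$$

$$\hat\beta^{[a]}=\hat\beta_{\rm eIVW}+E\Big\{\frac{U^{(3)}(\tilde b)}{t_1t_2}\,\Big|\,x,y\Big\}.$$

With $e_j=1+\beta_0^2w_j$, let

$$V_a=\frac{\sum_je_j^{2-2a}w_j(1+e_j\mu_j^2)}{\big(\sum_je_j^{1-a}w_j\mu_j^2\big)^2},\qquad a=1,2.$$

**Theorem 3.** *Suppose Assumption 1 holds and $a\in\{1,2\}$.*

*(a) All moments of $\hat\beta^{[a]}$ are finite, and $E(\hat\beta^{[a]})=E(\hat\beta_{\rm eIVW})$ at every parameter value.*

*(b) If Assumption 2 also holds and $\psi\to\infty$, then ${\rm Var}(\hat\beta^{[a]})=V_a+O(\varphi^{3/2})$ and $(\hat\beta^{[a]}-\beta_0)/\sqrt{V_a}\to N(0,1)$ in distribution. In particular,*

$${\rm Var}(\hat\beta_{\rm mdIVW}\mid\mathcal E)-{\rm Var}(\hat\beta^{[1]})=\frac{2\beta_0^2P_2}{\theta_2^2}+O(\varphi^{3/2}).$$

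The proof is in Appendix C. For fixed $\beta_0\neq0$ and bounded $\kappa$, this gain is of order $\varphi$, whereas the gain of mdIVW over dIVW is $O(\varphi^2)$. The quantity $V_2$ is the asymptotic variance of the profile likelihood estimator [1], and $V_1=V_2$ when the $w_j$ are equal.

The conditional expectation can be computed by simulation. Part (a) holds for any fixed number of draws.

### 2.4 Accounting for IV selection and balanced horizontal pleiotropy

Let $\mathcal S$ be a set of SNPs chosen independently of $(\hat\gamma,\hat\Gamma)$, for example by screening in a third sample. A subscript $\mathcal S$ means that sums run over $\mathcal S$ only. If $\mathcal S$ is empty, we set both the estimator and the ratio $\theta_{2,\mathcal S}^2/v_{2,\mathcal S}$ to zero.

**Theorem 4.** *Suppose $\hat\gamma$ is distributed as in Assumption 1, and $\hat\Gamma$ is independent of $\hat\gamma$ with $E(\hat\Gamma_j)=\beta_0\gamma_j$. Then*

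$$|E(\hat\beta_{{\rm eIVW},\mathcal S})-\beta_0|\le2|\beta_0|P(\hat\theta_{2,\mathcal S}\le0)\le2|\beta_0|E\exp\Big(-\frac{\theta_{2,\mathcal S}^2}{2v_{2,\mathcal S}}\Big).$$

The proof is in Appendix D. The theorem covers balanced pleiotropy of any distribution, and the pleiotropic variance does not have to be estimated.

## 3 Numerical illustration

Table 1 evaluates the formulas for $p=1000$ and equal variance ratios. In this case Theorem 1(a) bounds the absolute relative bias by $2\exp\{-\psi^2/(4+8\kappa)\}$. The entries are analytic values, not simulation results.

**Table 1.** Bias bound and asymptotic variance ratio.

| $\psi$ | Bound on absolute relative bias | $V_1/V_0$ when $\beta_0^2w=0.25$ |
|---|---|---|
| 5 | $1.8\times10^{-2}$ | 0.71 |
| 8 | $4.9\times10^{-5}$ | 0.72 |
| 10 | $4.5\times10^{-7}$ | 0.74 |
| 20 | $1.4\times10^{-19}$ | 0.78 |

For comparison, the simulations in [3] found relative bias below 1% once $\psi>10$ for mdIVW and once $\psi>20$ for dIVW.

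## 4 Discussion

The probability that the dIVW denominator is negative governs the attainable weak-instrument bias. The eIVW estimator reaches this level with the second-order variance of mdIVW, and the corrected versions reach it with the variances $V_1$ and $V_2$.

The results have three limitations. The exact bias formula needs normal exposure estimates with known variances. The constant $K$ in Theorem 2 is large, so the theorem does not exclude a better constant in the exponent when $\psi$ is known to lie in a narrow range. Finally, Theorem 3 assumes no pleiotropy, and the first-order gain of $\hat\beta^{[1]}$ disappears when $\beta_0=0$ or $\kappa\to\infty$.

## Appendix A: Proof of Theorem 1

In the appendices we write $\beta$ for $\beta_0$. We write $Z=O_*(c)$ if $\|Z\|_q\le C_qc$ for every finite $q$, where $C_q$ depends only on $q,w_-,w_+,b_0$. Such a bound "on $\mathcal E$" refers to $ZI(\mathcal E)$. For $\psi\ge1$ we repeatedly use

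$$p+\Lambda=\Lambda^2\varphi,\qquad1/\Lambda\le\varphi,\qquad\psi\le2/\varphi.$$

**Lemma 1.**

*(i) For $u\ge0$, $P(\hat\theta_2\le\theta_2-u)\le\exp\{-u^2/(2v_2)\}$.*

*(ii) Under Assumption 2, let $Z$ be a constant plus a quadratic form in $(x,y)$ whose matrix has bounded operator norm. Then $Z-EZ=O_*(\Lambda\sqrt\varphi)$. If ${\rm Var}(Z)\asymp p+\Lambda\to\infty$, the standardized $Z$ is asymptotically normal. The same holds for the copies in Section 2.3.*

*Proof.* (i) For $t\ge0$,

$$Ee^{-tw_j(x_j^2-1)}=\frac{e^{tw_j}}{\sqrt{1+2tw_j}}\exp\Big(-\frac{tw_j\mu_j^2}{1+2tw_j}\Big)\le\exp\{-tw_j\mu_j^2+t^2w_j^2(1+2\mu_j^2)\}.$$

Hence $Ee^{-t(\hat\theta_2-\theta_2)}\le e^{t^2v_2/2}$, and the Chernoff bound applies.

(ii) For $z\sim N(m,\sigma^2I)$ and symmetric $A$, the $k$th cumulant of $z^\top Az$ is

$$2^{k-1}(k-1)!\,\{\sigma^{2k}{\rm tr}A^k+k\sigma^{2k-2}m^\top A^km\}.$$

Here this is $O(p+\Lambda)$. So the central moment of order $2k$ is $O\{(p+\Lambda)^k\}$, and the standardized cumulants of order at least three tend to zero. ∎

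### A.1 The dIVW and mdIVW estimators have no mean

This phenomenon is known for moment estimators of a slope [8]. Given $x$, both estimators are normal. Their conditional absolute means are therefore at least $\sqrt{2/\pi}$ times the absolute coefficient of $y_1$. These coefficients are

$$r_1x_1/\hat\theta_2\qquad\text{and}\qquad r_1x_1(\hat\theta_2^2+2w_1\hat\theta_2-\hat v_2)/\hat\theta_2^3.$$

At $x=(1,\dots,1)$, the function $\hat\theta_2$ vanishes with nonzero gradient, and $\hat v_2=2P_2>0$. Neither coefficient is integrable near this point.

### A.2 Bias of the eIVW estimator

*Coordinates.* Let $W={\rm diag}(w_j)$. Each $x\ne0$ can be written uniquely as $x=e^{sW}z$, where $s\in\mathbb R$ and $z$ lies on the ellipsoid $\sum_jw_jz_j^2=P_1$. In these coordinates $dx=e^{sP_1}ds\,m(dz)$, where $m$ is $\|Wz\|$ times surface measure (counting measure if $p=1$). Also,

$$H_x(t)=H_z(s+t)-H_z(s),\qquad H_z'(0)=0.$$

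Thus $\hat\theta_2=H_z'(s)$ has the sign of $s$, $t_*=-s$, and $\hat\rho$ depends only on $z$. Since $H_z''$ is increasing, $H_z(t)\ge H_z(-t)$ for $t\ge0$. Hence $0<\hat\rho\le1$.

*Moments.* By convexity, $H_z(s+t)-H_z(s)\ge H_z(t)$ whenever $st\ge0$. In both branches, therefore, $\hat g\le\int_0^\infty e^{-H_z(t)}dt$. For $t\ge0$ we have $H_z''(t)\ge2P_1\min_jw_j$. It follows that

$$0<\hat g\le(P_1\min\nolimits_jw_j)^{-1/2}.\tag{1}$$

Since $|\hat C|$ is bounded by a polynomial in the data, all moments of $\hat\beta_{\rm eIVW}$ are finite.

*The mean of $\hat\theta_1\hat g$.* Let $f_0$ be the $N(0,I_p)$ density and put $L(s)=\exp(\mu^\top e^{sW}z-\Lambda/2)$. The law of $x$ is

$$L(s)e^{-H_z(s)}ds\,f_0(z)\,m(dz).$$

For fixed $z$, define

$$A(s)=\hat g\,e^{-H_z(s)}=\begin{cases}\int_s^\infty e^{-H_z(t)}dt,&s\ge0,\\ \hat\rho\int_{-\infty}^se^{-H_z(t)}dt,&s<0.\end{cases}$$

The definition of $\hat\rho$ makes $A$ continuous at zero. By (1), $LA\to0$ as $s\to\pm\infty$. Since $L'(s)=(\mu^\top Wx)L(s)$, integration by parts gives

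$$\int_{\mathbb R}(\mu^\top Wx)\,\hat g\,Le^{-H_z}ds=\int_{\mathbb R}L'A\,ds=\int_0^\infty Le^{-H_z}ds-\hat\rho\int_{-\infty}^0Le^{-H_z}ds.$$

Now integrate over $z$, which (1) justifies, and use $E(\hat\theta_1\mid x)=\beta\mu^\top Wx$. We obtain

$$E(\hat\theta_1\hat g)=\beta\big[1-E\{(1+\hat\rho)I(\hat\theta_2<0)\}\big].$$

*The mean of $\hat C$.* Let $J(u)=(u^2+P_2)^{-3/2}$ and $\partial_j=\partial/\partial x_j$. For $j\neq k$,

$$(x_j-\partial_j)\{x_jx_kJ(\hat\theta_2)\}=x_k\{(x_j^2-1)J(\hat\theta_2)-2w_jx_j^2J'(\hat\theta_2)\}.$$

Using $H''(0)=2\sum_jw_j^2x_j^2$ and $H'''(0)=4\sum_jw_j^3x_j^2$, we can therefore write

$$\hat C=2\sum_{j\ne k}w_j(w_k-w_j)r_ky_k\,(x_j-\partial_j)\{x_jx_kJ(\hat\theta_2)\}.$$

Stein's identity $E\{(x_j-\partial_j)F\}=\mu_jE(F)$ gives

$$E(\hat C)=2\beta\sum_{j\ne k}w_jw_k(w_k-w_j)\mu_j\mu_kE\{x_jx_kJ(\hat\theta_2)\}.$$

The summand is antisymmetric in $(j,k)$, so $E(\hat C)=0$. This proves the bias identity. The bounds in (a) follow from $0<\hat\rho\le1$, Lemma 1(i), $\theta_2\ge w_-\Lambda$ and $v_2\le4w_+^2(p+\Lambda)$.

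### A.3 Comparison with the mdIVW estimator

On $\mathcal E$ and for $t\ge0$, we have

$$H'\ge\hat\theta_2\ge\theta_2/2,\qquad0\le H''\le2w_+(H'+P_1),\qquad0\le H'''\le2w_+H''.$$

Hence $H''/H'^2=O(\varphi)$ and $H'''/H'^3=O(\varphi^2)$, uniformly in $t\ge0$ and in the data. Also $\int_0^\infty e^{-H}dt\le1/\hat\theta_2$. Two integrations by parts give

$$\hat g=\frac1{\hat\theta_2}-\frac{H''(0)}{\hat\theta_2^3}+\int_0^\infty e^{-H}\Big(\frac{3H''^2}{H'^4}-\frac{H'''}{H'^3}\Big)dt=\frac{1+O(\varphi^2)}{\hat\theta_2}-\frac{H''(0)}{\hat\theta_2^3}.$$

By Lemma 1, $\hat\theta_1,\hat\theta_2,\hat v_{12},\hat Q$ are $O_*(\Lambda)$, and $H''(0),H'''(0)$ are $O_*(\Lambda^2\varphi)$. On $\mathcal E$, the second term of $\hat C$ is thus $O_*(\varphi/\Lambda)$, and $P_2/\hat\theta_2^2=O(\varphi)$. So

$$\hat C=(\hat\theta_2\hat v_{12}-2\hat\theta_1\hat Q)/\hat\theta_2^3+O_*(\varphi^2)\quad\text{on }\mathcal E.$$

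Because $\hat v_2=H''(0)+2\hat Q$, we conclude that

$$\hat\beta_{\rm eIVW}=\hat\beta_{\rm mdIVW}+O_*(\varphi^2)\quad\text{on }\mathcal E.\tag{2}$$

Without restricting to $\mathcal E$, (1) and the definition of $\hat C$ give $\hat\beta_{\rm eIVW}=O_*(\psi^2)=O_*(\varphi^{-2})$. Lemma 1(i) gives $P(\mathcal E^c)\le e^{-c/\varphi}$. By Hölder's inequality, $\mathcal E^c$ contributes an exponentially small amount to the moments of any variable that is $O_*(\varphi^{-2})$. Conditioning on $\mathcal E$ therefore changes the covariances of such variables negligibly.

### A.4 Variance of the eIVW estimator

Let $\xi_j=r_jx_jy_j-\beta w_j(x_j^2-1)$ and $\ell_0=\sum_j\xi_j/\theta_2$. Then $E\xi_j=0$, and

$$u_j:={\rm Var}(\xi_j)=w_j(1+\mu_j^2)+\beta^2w_j^2(2+\mu_j^2),\qquad{\rm Cov}(\xi_j,x_j^2)=-2\beta w_j(1+\mu_j^2).\tag{3}$$

Thus ${\rm Var}(\ell_0)=V_0\asymp\varphi$. On $\mathcal E$ we have $\hat\beta_{\rm dIVW}-\beta=\ell_0\theta_2/\hat\theta_2=\ell_0+O_*(\varphi)$.

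Next put $h=2(M_2+P_2)$ and

$$Z=\beta\hat v_2-\hat v_{12}=\beta H''(0)-2\sum_jw_j\xi_j,$$

so that $EZ=\beta h$. On $\mathcal E$, expanding $\hat\theta_2^{-2}$ about $\theta_2$ and using Lemma 1 yields

$$\hat\beta_{\rm dIVW}-\hat\beta_{\rm mdIVW}=\frac{(\hat\beta_{\rm dIVW}-\beta)\hat v_2+Z}{\hat\theta_2^2}=\frac{\beta h}{\theta_2^2}+B+O_*(\varphi^2),$$

where

$$B=\theta_2^{-2}\{v_2\ell_0+Z-\beta h-2\beta h(\hat\theta_2-\theta_2)/\theta_2\}=O_*(\varphi^{3/2}).$$

Therefore

$${\rm Var}(\hat\beta_{\rm dIVW}\mid\mathcal E)-{\rm Var}(\hat\beta_{\rm mdIVW}\mid\mathcal E)=2\,{\rm Cov}(\ell_0,B)+O(\varphi^{5/2}).$$

By (3),

$$\theta_2^4\,{\rm Cov}(\ell_0,B)=v_2\sum_ju_j+2\beta^2h^2-2\theta_2\Big\{\sum_jw_ju_j+2\beta^2(M_3+P_3)\Big\}=\Delta_0.$$

The conditional standard deviation of mdIVW is $O(\sqrt\varphi)$. So (2) gives ${\rm Var}(\hat\beta_{\rm eIVW})={\rm Var}(\hat\beta_{\rm mdIVW}\mid\mathcal E)+O(\varphi^{5/2})$, which completes the variance statement.

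The same expansions, with the bound on $\mathcal E^c$ from A.3, give unconditionally

$$\hat\beta_{\rm eIVW}-\beta=\ell_0+O_*(\varphi).\tag{4}$$

Asymptotic normality follows from Lemma 1(ii). Applying that lemma to the sums in $\hat V_0$ also shows that $\hat V_0/V_0\to1$ in probability. ∎

## Appendix B: Proof of Theorem 2

We extend the bias, averaged over a family of parameters, to an entire function. We then show that this function cannot decay too quickly along the real axis. The random-sign mixtures below are standard in Gaussian testing [11]. Lemma 2 is a quantitative Phragmén–Lindelöf argument, in the spirit of Beurling's theorem on the decay of entire functions along a ray [12].

### B.1 A lemma on entire functions

**Lemma 2.** *Let $0<\delta<1$, $\alpha,R>0$ and $K_0=e^{70/\delta}$. Suppose $G$ is entire, $G(0)=1$, and $|G(z)|\le\exp\{\alpha(R^2+|z|^2/2)\}$ for all $z$. Then some real $z\in[R,K_0R]$ satisfies $|G(z)|\ge\exp\{-\alpha(1+\delta)z^2/2\}$.*

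*Proof.* Suppose not. The function

$$u(z)=(\alpha R^2)^{-1}\log|G(Rz)|+{\rm Re}(z^2)/2$$

is subharmonic. It satisfies $u(0)=0$, $u(z)\le1+({\rm Re}\,z)^2$ everywhere, and $u(z)\le-\delta z^2/2$ on $[1,K_0]$.

Let $A=K_0^2$. On the half-disc $\{|\zeta|<A,\ {\rm Im}\,\zeta>0\}$, define the bounded harmonic functions

$$k(\zeta)={\rm Im}\big[\zeta\{\log(\zeta/A)-i\pi\}\big],\qquad\omega(\zeta)=\frac2\pi\arg\frac{A+\zeta}{A-\zeta}.$$

Take $\sqrt\zeta$ in the first quadrant. The boundary values are as follows.

| Boundary piece | $u(\sqrt\zeta)$ | $k$ | $\omega$ |
|---|---|---|---|
| $(-A,0]$ | $\le1$ | $0$ | $0$ |
| $[0,1]$ | $\le2$ | $-\pi\zeta$ | $0$ |
| $[1,A)$ | $\le-\delta\zeta/2$ | $-\pi\zeta$ | $0$ |
| open semicircle | $\le1+A$ | $\ge-\pi A$ | $1$ |

Thus

$$u(\sqrt\zeta)\le3+\frac{\delta}{2\pi}k(\zeta)+2A\omega(\zeta)$$

on the boundary, except possibly at $\pm A$. The left side is bounded above, so the maximum principle extends the inequality to the interior.

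At $\zeta=e^{2it}$ with $0<t<\pi/2$, we have $k\le\pi-\sin(2t)\log A$ and $\omega\le(4/\pi)\arcsin(1/A)\le2/A$. Hence

$$u(e^{it})\le8-\frac{\delta}{2\pi}\sin(2t)\log A.$$

On the rest of the unit circle, $u\le2$. The sub-mean inequality now gives

$$0\le\int_0^{2\pi}u(e^{it})\,dt\le7\pi-\frac{\delta\log A}{2\pi}=7\pi-\frac{70}\pi<0,$$

a contradiction. ∎

### B.2 A moment bound at $\gamma=0$

We may replace $T$ by its conditional mean given the data. Choose $\delta\in(0,1)$ with $(1+\delta)^7\le1+\varepsilon$. Let $q=2+\delta$, and let $s<2$ be its conjugate exponent. Put

$$\kappa_0=\psi_0/\sqrt p,\qquad\nu=1/\varphi_0=p\kappa_0^2/(1+\kappa_0)\ge1.$$

In the rest of this appendix, constants may also depend on $\delta$. Norms and $E_0$ refer to the law $N(0,I_{2p})$ of the data at $\gamma=0$.

Take $\beta=0$ and $\mu_j=\pm\sqrt{\kappa_0}$ with independent uniform signs. All these points lie in $\Theta_K$. The mixture has likelihood ratio $\bar L=\prod_je^{-\kappa_0/2}\cosh(\sqrt{\kappa_0}x_j)$, so $E_0(T^2\bar L)\le e^\nu$. With $k=s/(2-s)$, Hölder's inequality gives

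$$E_0|T|^s\le e^{s\nu/2}(E_0\bar L^{-k})^{1-s/2}.$$

The expectation $E_0\bar L^{-k}$ is a product of $p$ equal factors.

- If $\kappa_0\ge1$, each factor is at most $e^{k\kappa_0/2}$, because $\cosh\ge1$.
- If $\kappa_0<1$, use $(\cosh u)^{-k}\le1-ku^2/2+Cu^4$, which holds for all real $u$ because the fourth derivative is bounded. Each factor is then at most $e^{k\kappa_0/2}(1-k\kappa_0/2+3C\kappa_0^2)\le e^{3C\kappa_0^2}$.

Since $p\min(\kappa_0,\kappa_0^2)\le2\nu$, in both cases

$$\|T\|_s\le e^{C_1\nu}.\tag{5}$$

### B.3 Analytic continuation of the bias

Let $\beta_1=\min\{b_0,(\delta/w_+)^{1/2}\}$ and $\beta=\pm\beta_1$, so that $e_j=1+\beta^2w_j\le1+\delta$. For $\mu\in\mathbb C^p$, define

$$L_{\beta,\mu}=\exp\Big\{\sum_j\mu_j(x_j+\beta r_jy_j)-\tfrac12\sum_je_j\mu_j^2\Big\}.$$

For real $\mu$ this is the likelihood ratio against $\gamma=0$. In general, $E_0(L_{\beta,\mu}\overline{L_{\beta,\mu'}})=\exp(\sum_je_j\mu_j\overline{\mu_j'})$.

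Let $\mathcal N_\tau F(v)=EF(\tau v+\sqrt{1-\tau^2}\,v')$, where $v'$ is standard normal. Nelson's hypercontractive inequality [13] states that $\|\mathcal N_\tau F\|_q\le\|F\|_2$ when $\tau=(q-1)^{-1/2}$. Here $\mathcal N_\tau L_{\beta,\mu}=L_{\beta,\tau\mu}$. So the $L^q$ norm of a mixture of the $L_{\beta,\mu}$ is at most the $L^2$ norm of the same mixture with $\mu$ multiplied by $\sqrt{1+\delta}$.

We use two families indexed by $z\in\mathbb C$. In each, $L_\beta(z)$ denotes the average of $L_{\beta,\mu}$ over the family. Put $\alpha=(1+\delta)^4$.

*Family I.* Let $\mu_j=\pm(c_jz)^{1/2}$ with independent uniform signs, where $c_j=w_j(2/P_2)^{1/2}$. Averaging over signs makes $L_\beta(z)$ entire in $z$. Since $\sum_jc_j^2=2$,

$$\|L_\beta(z)\|_q^2\le\prod_j\cosh\{(1+\delta)e_jc_j|z|\}\le e^{\alpha|z|^2}.$$

For $z>0$ we have

$$(w_-/w_+)z\le\psi\le\sqrt2z,\qquad\theta_2^2=2P_2z^2,\qquad v_2\le2P_2(1+2\kappa w_+/w_-).$$

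If $\kappa\le\kappa_-:=\delta w_-/(2w_+)$, Lemma 1(i) therefore gives

$$\eta\le\exp\{-z^2/(2+2\delta)\}.\tag{6}$$

*Family II.* Let $\mu=(z,0,\dots,0)$. Then $L_\beta(z)$ is entire and $\|L_\beta(z)\|_q^2\le e^{(1+\delta)^2|z|^2}\le e^{\alpha|z|^2}$. For $z>0$ we have $\kappa=z^2/p$, and $\hat\theta_2<0$ implies $x_1<z\{w_+/(w_-\kappa)\}^{1/2}$. By the normal tail bound, (6) holds whenever $\kappa\ge\kappa_+$, for a sufficiently large constant $\kappa_+$.

For either family, define

$$G(z)=1-\frac{E_0[T\{L_{\beta_1}(z)-L_{-\beta_1}(z)\}]}{2\beta_1}.$$

For $z$ in a compact set, $|L_\beta(z)|$ is dominated by a function of the form $ce^{c\|(x,y)\|}$, which lies in $L^q$. So (5) shows that $G$ is entire. Also $G(0)=1$, and Hölder's inequality gives

$$|G(z)|\le\exp(C_2\nu+\alpha|z|^2/2).$$

Enlarge $C_2$ so that $C_2\ge1$ and $\beta_1\ge e^{-\delta C_2/2}$.

For $z>0$, the number $-2\beta_1G(z)$ is the difference between the average biases at $\beta_1$ and at $-\beta_1$. Some member of the family thus has absolute bias at least $\beta_1|G(z)|$. Whenever $R^2\ge C_2\nu$, Lemma 2 supplies $z\in[R,K_0R]$ and a member of the family with

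$$|E(T)-\beta|\ge\beta_1e^{-(1+\delta)^5z^2/2}\ge e^{-(1+\delta)^6z^2/2}.\tag{7}$$

### B.4 Locating the point in $\Theta_K$

Put

$$C_3=\max(\sqrt{C_2},\,w_+/w_-),\qquad K_1=\sqrt2C_3K_0,\qquad C_4=\max(C_2,\,\kappa_+K_1/\kappa_-),$$

and let $K=\max(K_1,C_4K_0^2)$. Note that $\nu\le\min(\psi_0^2,p\kappa_0)$.

- If $K_1\kappa_0\le\kappa_-$, use Family I with $R=C_3\psi_0$. The point in (7) has $\psi_0\le\psi\le K_1\psi_0$ and $\kappa\le\kappa_-$. Also $z^2\le K_0^2C_3^2(1+\kappa_0)\nu=O(\nu)$.
- Otherwise, use Family II with $R^2=C_4p\kappa_0$. The point has $\psi_0\le\psi\le C_4K_0^2\psi_0$ and $\kappa\ge C_4\kappa_0\ge\kappa_+$. Also $z^2\le K_0^2C_4(1+1/\kappa_0)\nu=O(\nu)$.

In both cases $R^2\ge C_2\nu$, the point lies in $\Theta_K$, and (6) holds. The right side of (7) is therefore at least $\eta^{1+\varepsilon}$ and at least $e^{-C\nu}$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Mean of the correction

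Write

$$N_j=\alpha_jn_j+\alpha_j'w_j(y_j^2-\sigma^2),\qquad D_j=\alpha_jd_j+\alpha_j'w_jn_j.$$

The coefficients $\alpha_j(b)=(1+b^2w_j)^{-a}$ and $\alpha_j'(b)=b\,\alpha_j(b)$ are bounded and Lipschitz in $b$. Under Assumption 2 these bounds are uniform in $j$.

For arbitrary nonrandom coefficients, both $\xi_j=n_j-\beta d_j$ and $\Xi_j=N_j-\beta D_j$ have mean zero. Since

$$U=\sum_{j\ne k}(d_j\Xi_k-\xi_jD_k),$$

independence across SNPs gives $EU=0$. The third copy is independent of $(\tilde b,t_1,t_2)$, and $t_1t_2\ge p$. Hence the correction has mean zero and finite moments of all orders. This proves (a).

### C.2 Size of the correction

Centering $d_j$ and $D_k$ gives

$$\begin{aligned}U={}&\theta_2\sum_j\Xi_j-\Big(\sum_kED_k\Big)\sum_j\xi_j+\sum_j(\xi_jED_j-\Xi_jEd_j)\\&+\sum_{j\ne k}\{(d_j-Ed_j)\Xi_k-\xi_j(D_k-ED_k)\}.\end{aligned}\tag{8}$$

Suppose all coefficients are at most $c$ in absolute value. Then $d_j$, $\xi_j$, $D_j/c$ and $\Xi_j/c$ have means $O(\mu_j^2)$ and variances $O(1+\mu_j^2)$. So the first three terms of (8) have $L^2$ norm $O(c\Lambda^2\sqrt\varphi)$. In the last term, contributions from distinct unordered pairs are uncorrelated, so its norm is $O\{c(p+\Lambda)\}=O(c\Lambda^2\varphi)$. In particular,

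$$\|U\|_2=O(c\Lambda^2\sqrt\varphi).\tag{9}$$

### C.3 Replacing the estimated coefficients

Suppose $m\asymp\Lambda$ and $Z-m=O_*(\Lambda\sqrt\varphi)$. Then

$$m/\max(Z,\sqrt p)=1+O_*(\sqrt\varphi).\tag{10}$$

To see this, note that $m/2\ge\sqrt p$ for large $\psi$. On $\{Z\ge m/2\}$ the error is at most $2|Z-m|/m$. On the complement the error is $O(\psi)=O(1/\varphi)$, and by Markov's inequality the complement has probability $O(\varphi^k)$ for every $k$.

Lemma 1 and (10) give $\theta_2/t_1=1+O_*(\sqrt\varphi)$ and $\tilde b-\beta=O_*(\sqrt\varphi)$. Let $\vartheta=\sum_je_j^{1-a}w_j\mu_j^2$. Given the first copy, $\sum_jD_j^{(2)}(\tilde b)$ has mean $\vartheta+O(\Lambda|\tilde b-\beta|)$. Its fluctuations are $O_*(\Lambda\sqrt\varphi)$ uniformly in $\tilde b$. By (10), $\vartheta/t_2=1+O_*(\sqrt\varphi)$.

It follows that

$$\max_j\Big|\frac{\alpha_j(\tilde b)}{t_1t_2}-\frac{\alpha_j(\beta)}{\theta_2\vartheta}\Big|=O_*(\sqrt\varphi/\Lambda^2),$$

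and likewise for $\alpha_j'$. The statistic $U$ is linear in its coefficients. Applying (9) conditionally on the first two copies therefore yields

$$\Big\|\frac{U^{(3)}(\tilde b)}{t_1t_2}-\frac{U^{(3)}(\beta)}{\theta_2\vartheta}\Big\|_2=O(\varphi).$$

Given $(x,y)$, the noise in the third copy has independent coordinates of variance 2. Hence $E\{U^{(3)}(\beta)\mid x,y\}=U(\beta)$, where the right side is computed from the original data with $\sigma^2=1$. By Jensen's inequality,

$$\big\|\hat\beta^{[a]}-\hat\beta_{\rm eIVW}-U(\beta)/(\theta_2\vartheta)\big\|_2=O(\varphi).\tag{11}$$

### C.4 Variance of the corrected estimator

Let

$$R_j=(y_j-\beta r_jx_j)/\sqrt{e_j},\qquad S_j=(x_j+\beta r_jy_j)/\sqrt{e_j}.$$

These variables are independent, with laws $N(0,1)$ and $N(\sqrt{e_j}\mu_j,1)$. At $b=\beta$, direct substitution gives

$$\xi_j=r_jR_jS_j-\beta w_j(R_j^2-1),\qquad\Xi_j=e_j^{1-a}r_jR_jS_j,\qquad ED_j=e_j^{1-a}w_j\mu_j^2.$$

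The third term of (8) is thus $-\beta\sum_je_j^{1-a}w_j^2\mu_j^2(R_j^2-1)$. Its $L^2$ norm is $O(\Lambda)=O(\Lambda^2\varphi)$.

Put $\ell_a=\sum_j\Xi_j/\vartheta$. Then (8) gives $U(\beta)/(\theta_2\vartheta)=\ell_a-\ell_0$ up to an $L^2$ error $O(\varphi)$. Combining this with (4) and (11),

$$\|\hat\beta^{[a]}-\beta-\ell_a\|_2=O(\varphi).$$

Since ${\rm Var}(\ell_a)=V_a\asymp\varphi$, we obtain ${\rm Var}(\hat\beta^{[a]})=V_a+O(\varphi^{3/2})$. Lemma 1(ii) gives asymptotic normality.

Finally, (4) and Theorem 1(b) show that ${\rm Var}(\hat\beta_{\rm mdIVW}\mid\mathcal E)=V_0+O(\varphi^{3/2})$. The last claim follows from $V_0-V_1=2\beta^2P_2/\theta_2^2$. ∎

## Appendix D: Proof of Theorem 4

The eIVW estimator is linear in $y$. The bias calculation in Appendix A.2 uses the outcome data only through $E(y_j\mid x)=\beta r_j\mu_j$. It therefore applies conditionally on each nonempty $\mathcal S$, as does Lemma 1(i). If $\mathcal S$ is empty, the conditional bias is $-\beta$ and $\hat\theta_{2,\mathcal S}=0$, so both conditional bounds still hold. Averaging over the finitely many values of $\mathcal S$ completes the proof. ∎
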